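# Sequential Classification-Based Optimization without Assumptions on the Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

SRACOS (Hu, Qian, and Yu 2017) minimizes a black-box function by sampling from a box, which it relearns after every query from a small store of earlier solutions. Its known query complexity bounds assume that the learned boxes are small and overlap the target set $D_\epsilon$. In this paper we analyze SRACOS with its own learner and random replacement, and assume nothing about the boxes it learns. In any fixed dimension, its complexity is governed by how tightly boxes can enclose the sublevel sets, up to an overhead $|D_\epsilon|^{-O(\ln^6 m/m)}$ for a fixed number $m$ of stored negative solutions. A slowly growing $m$ makes the overhead subpolynomial. SRACOS then needs only $\epsilon^{-o(1)}$ queries on the Sphere and Ackley functions, and it attains the minimax exponent on locally Hölder functions. We also prove that a fixed store can force a polynomial overhead, and that replacing the worst solution can be polynomially slower than replacing a random one.

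## Introduction

Derivative-free optimization is used when an objective can only be evaluated, as in direct policy search. Many methods alternate between sampling from a model and refitting it. Those with strong guarantees keep elaborate models or rely on idealized sampling. Optimistic methods grow a partition tree (Munos 2011; Bartlett, Gabillon, and Valko 2019). Hashimoto, Yadlowsky, and Duchi (2018) accumulate selective classifiers trained on large batches. Hesitant adaptive search postulates the ability to sample from improving regions (Bulger and Wood 1998).

The classification-based method RACOS (Yu, Qian, and Hu 2016) and its sequential version SRACOS (Hu, Qian, and Yu 2017) keep only a few solutions and one random box. The main theorem of Hu, Qian, and Yu bounds the query complexity under two conditions on the learned classifiers: error-target dependence and a shrinking rate. Han et al. (2025) replace these by a shattering rate and a volume bound, which gives the best guarantee for SRACOS that we know of. All four conditions, however, are assumptions about how the run turns out. It has remained open whether SRACOS, with its actual learner, beats uniform sampling by more than a constant factor.

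In this paper we show that it does. We remove the conditions and bound the complexity by the geometry of the objective alone. The algorithm is the published one, with the random replacing strategy. On the two test functions of Hu, Qian, and Yu, the guarantee improves from order $1/|D_\epsilon|$ to $|D_\epsilon|^{-o(1)}$. Lower bounds then show that both the size of the store and the replacing strategy matter.

The next four sections give the background, the main results, examples, and a conclusion. The proofs are in the appendix.

## Background

Let $X=[0,1]^n$, and let $|\cdot|$ denote volume. The objective $f:X\to\mathbb R$ is bounded and measurable, with a minimizer $x^*$ at distance at least $\rho>0$ from the boundary. For a level $\alpha$ write $D_\alpha=\{x\in X: f(x)\le\alpha\}$. For an accuracy $\epsilon$ write $D_\epsilon=\{x\in X:f(x)-f(x^*)\le\epsilon\}$, and assume $|D_\epsilon|>0$. All boxes are axis-parallel.

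Algorithm 1 is the learner of Yu, Qian, and Hu (2016), in the form stated by Han et al. (2025). The optional step that freezes coordinates is not used, so boxes have positive volume, as the earlier bounds also require.

**Algorithm 1** Randomized coordinate shrinking

**Input:** positive solutions $B^+$, negative solutions $B^-$.

1. Draw $c$ uniformly from $B^+$ and set $D_h=X$.
2. **while** $D_h$ contains a point of $B^-$ **do**
3. &emsp;Draw $y\in B^-$, $j\in\{1,\dots,n\}$ and $U\in(0,1)$ uniformly and independently.
4. &emsp;Remove from $D_h$ everything on $y$'s side of the hyperplane $x_j=c_j+U(y_j-c_j)$.
5. **return** $D_h$.

One execution of lines 3–4 is called a *cut*, whether or not it changes the box.

## SRACOS with Random Replacement

### Algorithm

Algorithm 2 is SRACOS with $k$ positive solutions, $m$ negative solutions, and $r=k+m$.

**Algorithm 2** SRACOS

**Input:** $k$, $m$, $\lambda\in(0,1)$, budget $N$.

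1. Query $r$ uniform points. Put the best $k$ in $B^+$ and the others in $B^-$.
2. **for** $t=r+1,\dots,N$ **do**
3. &emsp;Learn $D_{h_t}$ by Algorithm 1.
4. &emsp;Query $x$, drawn uniformly from $D_{h_t}$ with probability $\lambda$ and from $X$ otherwise.
5. &emsp;Add $x$ to $B^+$ and remove the worst member $x'$ of $B^+$.
6. &emsp;Overwrite a uniformly chosen member of $B^-$ with $x'$.
7. **return** the best solution.

Line 6 is the random replacing strategy (RR) of Hu, Qian, and Yu. Their worst replacing strategy (WR) treats $B^-$ as line 5 treats $B^+$: it adds $x'$ and discards the worst member.

### Query complexity

**DEFINITION 1** (Yu and Qian 2014). *The $(\epsilon,\delta)$-query complexity of an algorithm on $f$ is the number of queries it needs to find a point of $D_\epsilon$ with probability at least $1-\delta$.*

Hu, Qian, and Yu assume error-target dependence and $|D_{h_t}|\le\gamma|D_{\alpha_t}|$ for all $t$, where $\alpha_t$ is the current threshold. They obtain

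$$O\Big(\max\Big\{\frac1{|D_\epsilon|}\Big(1-\lambda+\frac{\lambda}{\gamma(N-r)}\sum_{t=r+1}^N\Phi_t\Big)^{-1}\ln\frac1\delta,\;N\Big\}\Big),\tag{1}$$

where $\Phi_t\le1/|D_{\alpha_t}|$ depends on the classification error. Han et al. assume that every $D_{h_t}$ has volume at most $p$ and covers an $\eta$ fraction of $D_\epsilon$. They obtain

$$O\Big(\max\Big\{\Big(1-\lambda+\frac{\lambda\eta}p\Big)^{-1}\Big(\frac1{|D_\epsilon|}\ln\frac1\delta-r\Big)+r,\;N\Big\}\Big).\tag{2}$$

For Algorithm 2 with fixed parameters, both bounds are at best of order $1/|D_\epsilon|$, even on the Sphere function. In (2), $p$ is at least the volume of the first box, whose law does not depend on $\epsilon$. For (1), at any late time the next $m$ samples may all fall near one corner of $X$ and replace all the negatives. The next box then has volume bounded below. Since $\alpha_t$ does not increase, a rate $\gamma$ valid for all $t$ makes $\Phi_t/\gamma$ bounded above.

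Our bound uses a property of $f$ in place of these conditions.

**DEFINITION 2** (Box chain). *Fix $\kappa\ge1$. A box with side lengths $\sigma_1,\dots,\sigma_n\in(0,1]$ is $\kappa$-regular if $\min_j\sigma_j\ge(\max_j\sigma_j)^\kappa$. A $(\Gamma,J)$-chain for $(f,\epsilon)$ consists of levels $\alpha_0>\dots>\alpha_J=f(x^*)+\epsilon$, with $\alpha_0\ge\sup f$, and $\kappa$-regular boxes $Q_0,\dots,Q_{J-1}$ such that*

$$D_{\alpha_i}\subseteq Q_i,\qquad |Q_i|\le\Gamma\,|D_{\alpha_{i+1}}|.$$

Every $f$ has a chain, with $J=1$ and $\Gamma=1/|D_\epsilon|$. The algorithm is not told the chain, so the next theorem may be applied to the best one.

**THEOREM 1.** *Fix $n$, $\lambda\in(0,1)$ and $\kappa\ge1$. There are constants $C,m_0$, depending only on these, with the following property. Let $m\ge m_0$, $k\ge1$, $0<\delta<1$ and $L=1+\lfloor\ln(1/|D_\epsilon|)\rfloor$. If $(f,\epsilon)$ has a $(\Gamma,J)$-chain, then the $(\epsilon,\delta)$-query complexity of Algorithm 2 is at most*

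$$\Gamma\Big(kJ+\ln\frac1\delta\Big)\Psi,\qquad \Psi=\Big(\frac{m^mL}{\rho}\Big)^{C}\exp\Big(\frac{CL\ln^6m}{m}\Big).$$

*In particular, for fixed $\rho$ and $m=\max\{m_0,\lceil\sqrt L\rceil\}$, we have $\Psi=\exp(O(\sqrt L\ln^6L))=|D_\epsilon|^{-o(1)}$ as $|D_\epsilon|\to0$.*

A method that was handed the boxes $Q_i$ could collect $k$ points per level in $O(\Gamma(kJ+\ln\frac1\delta))$ queries. Theorem 1 says that SRACOS matches this up to the factor $\Psi$. No dependence parameter, classification error, divergence, or budget remains in the bound.

The proof follows the rejected samples. Each becomes a negative and forces later boxes to be smaller, much as in the shrinkage step of slice sampling (Neal 2003). We show that this cascade breaks with probability only $O(\ln^6m/m)$ per constant factor of shrinkage. The coordinates may shrink unevenly, and a symmetry argument aligns them. Random replacement lets the cascade restart from any state.

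The next theorem shows that the growth of $m$ and the choice of RR are both needed.

**THEOREM 2.**

*(a) Fix $n,m,\lambda$ and let $k=1$. There is $c>0$ such that, whenever $D_\epsilon$ lies in a slab $\{a\le x_1\le a+s\}$, the $(\epsilon,\frac12)$-query complexity of Algorithm 2 is $\Omega(s^{-c})$.*

*(b) For all $n,k,m,\lambda$ and $s=2^{-J}\le\frac14$, there is a pair $(f,\epsilon)$ on which SRACOS with WR has $(\epsilon,\frac12)$-query complexity at least $1/(32s)$. This pair has $\rho=\frac14$, $|D_\epsilon|=(2s)^n/(4r)$, and a $(\max\{2^n,4r\},J)$-chain of cubes.*

On the instances in (b), with $k$ and $m\ge m_0$ fixed, Theorem 1 gives RR the bound $s^{-O(\ln^6m/m)}$ as $s\to0$. The two strategies were indistinguishable in the experiments of Hu, Qian, and Yu, but for large $m$ they are polynomially separated.

## Examples

### On locally Hölder functions

Suppose $0<\beta'_j\le\beta_j$ and, for all $x\in X$,

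$$c_1\max_j|x_j-x_j^*|^{\beta_j}\le f(x)-f(x^*)\le c_2\max_j|x_j-x_j^*|^{\beta_j'}.\tag{3}$$

Such functions may be discontinuous and have infinitely many local minima. Related classes appear in Yu, Qian, and Hu (2016) and Han et al. (2025). Put $d=\sum_j(1/\beta'_j-1/\beta_j)$, which plays the role of the near-optimality dimension (Munos 2011).

**COROLLARY 1.** *Let $\epsilon\to0$ with $n,\lambda,k,\rho,\delta$ and the constants in (3) fixed. The query complexity of Algorithm 2 is at most $\epsilon^{-d-O(\ln^6m/m)}$ for fixed $m\ge m_0$, and at most $\epsilon^{-d-o(1)}$ for $m=\lceil\sqrt{\ln(1/\epsilon)}\rceil$. If $c_2\ge4^{\max_j\beta_j}c_1$, every algorithm has worst-case $(\epsilon,\frac12)$-query complexity $\Omega(\epsilon^{-d})$ on this class.*

So SRACOS attains the optimal exponent without knowing any constant in (3).

### On synthetic functions

Rescale the domain $[-1,1]^n$ of Hu, Qian, and Yu to $X$. Their Sphere function satisfies (3) with all exponents equal to $2$. Their Ackley function is Lipschitz and is bounded below by a positive multiple of $\|x-x^*\|$, so it satisfies (3) with all exponents equal to $1$. In both cases $d=0$, and $\epsilon^{-o(1)}$ queries suffice. By comparison, $1/|D_\epsilon|$ has order $\epsilon^{-n/2}$ and $\epsilon^{-n}$, respectively.

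## Conclusion

We have replaced the conditional query complexity bounds for SRACOS by one that depends only on the objective and the algorithm's parameters. Its exponent is optimal on locally Hölder functions.

Unlike (1) and (2), the result concerns one specific learner. Its constants grow rapidly with $n$, so it does not explain performance in high dimension, and tree-based methods can have a smaller overhead than $\Psi$. Open problems include the exact exponent for a fixed store and the effect of freezing coordinates.

## Appendix

Throughout, $C$ and implied constants depend only on $n,\lambda,\kappa$ unless stated otherwise, and $C$ may change between occurrences. In Lemmas 1–6, $m$ is sufficiently large and $\ell=\lceil\ln m\rceil$. For a positive vector $v$, write $[v]=\prod_j[-v_j,v_j]$. One measure *dominates* another if it is at least as large on every measurable set.

We use two standard devices: regeneration by minorization (Athreya and Ney 1978) and the fitness-level argument (Wegener 2002).

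### A scale-free chain

We first study the negatives in an idealized *free chain*. Its state consists of $m$ unordered slots, each blank or holding a *live* point of $(\mathbb R\setminus\{0\})^n$. A step produces a new item, which overwrites a uniformly chosen slot.

- With probability $1-\lambda$, the item is a blank.
- Otherwise, Algorithm 1 is run with $c=0$, with $\mathbb R^n$ in place of $X$, and with the live points as negatives. The item is uniform in the resulting box.

A run of the learner is *tame* if it makes at most $m^2$ cuts, all with $U\ge m^{-3}$. The chain *dies* if the run is not tame or the box is unbounded. The chain commutes with permutations of the coordinates and with positive rescaling of each coordinate.

There are $2n$ *sides* $s=(j,\pm)$. A point $y$ lies on side $(j,\operatorname{sign}y_j)$, at distance $|y_j|$. Define

$$\Lambda_s(u)=\sum_{y\text{ live on }s}\min\{1,u/|y_j|\}.$$

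This function is continuous and nondecreasing. A step raises each of its values by at most $1$.

Regard the cuts as an infinite i.i.d. sequence, of which the learner uses an initial part. The *weight* of a set of cuts is its probability multiplied by $n$ times the number of live points. Thus the cuts on side $s$ within distance $u$ have weight $\Lambda_s(u)$.

For a live $y$, put $R_j(y)=\Lambda_{(j,\operatorname{sign}y_j)}(|y_j|)$, and call $R(y)=\max_jR_j(y)$ its *rank*. The cuts that exclude $y$ have weight at most $nR(y)$. Let $R$ be the smallest rank of a live point.

**LEMMA 1.** *Consider one run of the learner in the free chain.*

*(a) If every side $(j,\pm)$ has at least $M$ live points within distance $u_j$, then the box lies in $[u]$ with probability at least $1-2n^2R/M$.*

*(b) The run is tame with probability at least $1-2/m$. In a tame run, the box extends on each side to at least $m^{-3}$ times the distance of the nearest live point on that side.*

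*(c) Let $y$ be live, and let $E_1,\dots,E_p$ be sets of cuts of weight at least $b$ each. Suppose no cut in $E_1,\dots,E_{p-1}$ excludes $y$. Then the learner makes a cut from every $E_i$ with probability at least $(b/(b+nR(y)))^p$.*

*Proof.* (a) A side can fail only if a point of rank $R$ is excluded before any cut falls on that side within distance $u_j$. This has probability at most $nR/M$. Sum over the sides.

(b) The learner has stopped once every live point has been drawn. This takes more than $m^2$ draws with probability at most $me^{-m}\le1/m$. One of the first $m^2$ values of $U$ is below $m^{-3}$ with probability at most $1/m$. The second claim follows from $U\ge m^{-3}$.

(c) Let $Z$ be the set of cuts excluding $y$. For $i=1,\dots,p$ in turn, require the next cut in $E_i\cup Z$ to lie in $E_i$. Each requirement has conditional probability at least $b/(b+nR(y))$. The point $y$ stays in the box until the last of these cuts, so the learner does not stop earlier. ∎

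### The cascade sustains itself

The nearest live point on side $s$ is its *front*, at distance $a_s$. The *width* of coordinate $j$ is $w_j=\max\{a_{(j,+)},a_{(j,-)}\}$. Set

$$p_0=\lambda^n(1+6n^2)^{-2n^2},\quad b=\lceil\ell/p_0\rceil,\quad g=100n^3b,\quad p_1=\lambda(1+8n^2b)^{-2}.$$

Let $W$ be the least multiple of $nb$ with $Wp_1\ge60g\ell$, and let $K=\lfloor gm/(15W)\rfloor$. Then $W=\Theta(\ell^4)$ and $K=\Theta(m/\ell^3)$.

A state is *good* if $R\le3nb$, every side has at least $K$ live points, and

$$|y_j|\ge m^{-5}w_j\quad\text{for all live }y\text{ and all }j.\tag{4}$$

**LEMMA 2.** *Start from a good state with widths $w$. With probability at least $1-C\ell^8/m$, the chain survives $W$ steps and ends in a good state, with widths $w'$, such that for every $j$:*

1. *$m^{-5W}w_j\le w_j'\le e^{-\ell^2}w_j$;*
2. *both sides of coordinate $j$ have at least $g$ live points within distance $w_j$;*
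3. *every point that was live during these steps has $|y_j|\ge m^{-5}w'_j$.*

*Proof.* On each side, mark $K$ live points at the start. Also mark the first $2g$ new points that become the front of that side. Divide the $W$ steps into windows of $nb$ steps. Call the following events *accidents*.

- (i) The chain dies.
- (ii) A new point has, in some coordinate, absolute value below $m^{-5}$ times the current width.
- (iii) The overwritten slot holds a front, or holds a designated point of smallest rank.
- (iv) Some side loses its $g$-th marked point.
- (v) A window ends with $R>3nb$.

Until the first accident, every side has at least $K-g\ge K/2$ live points. The front distances do not increase, and (4) persists. Each front distance and each width falls by a factor of at most $m^5$ per step. Also $R$ rises by at most $1$ per step, so $R\le4nb$. We bound the probability that the first accident is of each type.

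*Types (i)–(iii).* In a tame run the box has length at least $m^{-3}$ times the current width in each coordinate. By Lemma 1(a,b), the probability per step is therefore at most

$$\frac{16n^3b}{K}+\frac2m+\frac{2n}{m^2}+\frac{2n+1}m=O(\ell^4/m).$$

*Type (iv).* A step overwrites a marked point of a given side with conditional probability at most $(K+2g)/m\le2K/m$. This happens $g$ times with probability at most

$$\binom Wg(2K/m)^g\le(2e/15)^g\le1/m.$$

*Type (v).* Split a window into $b$ trials of $n$ steps. A trial starts with a point $y^0$ of rank at most $4nb$. In its $i$-th step, require the learner to be used and to make the following $2n$ cuts:

- on each side $s$ of each coordinate $j\ne i$, a cut at a distance $u$ with $R_j(y^{i-1})<\Lambda_s(u)\le R_j(y^{i-1})+b$;
- on each side $s$ of coordinate $i$, a cut at a distance $u$ with $\Lambda_s(u)\le b$.

If this happens without an accident, the new point $y^i$ satisfies, after its insertion,

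$$R_i(y^i)\le b+1,\qquad R_j(y^i)\le R_j(y^{i-1})+b+1\quad(j\ne i).$$

Here the ranks of $y^{i-1}$ are measured before the step. Hence all the $y^i$ have rank at most $6nb$, and $R(y^n)\le n(b+1)\le2nb$.

Each required set of cuts has weight $b$, because $6nb+b\le K/2$. Only the set on $y^{i-1}$'s side of coordinate $i$ can exclude $y^{i-1}$, and we list it last in Lemma 1(c). So each trial, with conditional probability at least $p_0$, either meets an accident or ends with $R\le2nb$.

After a trial of the second kind, the window ends with $R\le3nb$ unless another accident occurs. Type (v) thus has probability at most $(1-p_0)^b\le1/m$ per window.

In total, an accident occurs with probability $O(\ell^8/m)$.

*Progress.* Call a step *productive* for $j$ if the learner is used and cuts each side $s$ of coordinate $j$ within distance $a_s/2$. Both sets of cuts have weight at least $1/2$. By Lemma 1(c), each step up to the first accident is productive with conditional probability at least $p_1$. By the Chernoff bound, the probability of no accident and fewer than $30g\ell$ productive steps is at most $e^{-60g\ell/8}\le1/m$.

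Now suppose there is no accident and each $j$ has at least $30g\ell$ productive steps. Each such step at least halves $a_{(j,+)}a_{(j,-)}$. By (4),

$$(w_j')^2\le m^5\,2^{-30g\ell}w_j^2\le m^{-20g-10}w_j^2 .$$

With the invariants above, this gives claims 1 and 3.

Each front distance has fallen from at least $m^{-5}w_j$ to at most $m^{-10g-5}w_j$. So each side has received at least $2g$ new fronts. Fewer than $g$ of its $K+2g$ marked points were lost. This gives claim 2 and leaves at least $K$ live points on the side, so the final state is good. ∎

### Aligning the coordinates

Let $q=32n^2$. For a positive vector $v$, define cells that alternate between two opposite orthants:

$$P_i(v)=(-1)^im^{-4i}\prod_j[v_j,2v_j].$$

A *seed at scale $v$* consists of independent uniform points of $P_1(v),\dots,P_q(v)$ and $m-q$ blanks. Denote its law by $\nu_v$. A seed has $R\le2$ and $16n^2$ live points on every side.

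We will use the following *planting rule*. Suppose that, for all $j$, every live point has $|y_j|\ge m^{-4(i-1)}v_j$. Suppose also that every side $(j,\pm)$ has at least $8n^2R$ live points within distance $Am^{-4i}v_j$. By Lemma 1(a,b), with probability at least $1/2$ the run is tame and its box contains $P_i(v)$ and lies in $[Am^{-4i}v]$. Therefore

$$\text{the law of the new item dominates }\tfrac\lambda2(2A)^{-n}\cdot\operatorname{Unif}(P_i(v)).\tag{5}$$

Once inserted, a point of $P_i(v)$ has rank at most $1+2m^{-3}\le2$.

We say that a process *reaches $\nu$ with mass $p$* if there are a stopping time and an event determined by that time such that the law of the stopped state, restricted to the event, dominates $p\nu$. By the strong Markov property, masses multiply when such passages are concatenated.

**LEMMA 3.** *Let $C_1=4n+2$. For every $\Delta\ge0$ there is $\Delta'\in[\max\{0,\Delta-C_1m\ell\},\Delta]$ with the following property. Started from $\nu_v$, the free chain reaches $\nu_{e^{-\Delta'}v}$ within $C(m+\ell^2\Delta)$ steps, with mass*

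$$m^{-Cm}(1+\Delta)^{-C}e^{-C\Delta\ell^6/m}.$$

*On the event used, every live point along the way satisfies $m^{-4q}e^{-\Delta'}v_j\le|y_j|\le v_j$ for all $j$.*

*Proof.* If $\Delta\le C_1m\ell$, take $\Delta'=0$ and make no step. Otherwise rescale so that $v=\mathbf 1$, and proceed in four stages.

*Growth.* For $i=q+1,\dots,m$, plant a point of $P_i(\mathbf 1)$ in a blank slot. The preceding $q$ points allow (5) with $A=2m^{4q}$. So the whole stage has probability at least $m^{-Cm}$. The resulting state has $R\le2$ and at least $\lfloor m/2\rfloor$ points per side, and it satisfies (4). It is therefore good.

*Descent.* Apply Lemma 2 repeatedly, at least once, until

$$\sum_j\ln(1/w_j)\ge\Delta-C_1m\ell .$$

At most $\Delta/\ell^2+1$ applications are needed. They all succeed with probability at least $\frac12e^{-C\Delta\ell^6/m}$.

For the final widths, put $z_j=\lceil\ln(m^5/w_j)\rceil$. Before the last application, the displayed sum was at most $\max\{4nm\ell,\Delta-C_1m\ell\}$. The last application adds at most $5nW\ell\le m\ell$, and passing to the $z_j$ adds at most $m\ell$ more. Hence

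$$\Delta-C_1m\ell\le\sum_jz_j\le\Delta .$$

The $z_j$ are positive integers. So one deterministic vector $z$ accounts for at least a $\Delta^{-n}$ fraction of the probability obtained so far. Restrict to this vector and set $v'_j=e^{-z_j}$.

*Regeneration.* By claim 3 of Lemma 2, every point seen so far has $|y_j|\ge v'_j$. By claims 1 and 2, every side has $g$ live points within distance $e\,m^{5W+5}v'_j$.

Plant points of $P_1(v'),\dots,P_q(v')$ in distinct slots. Since $g-q\ge8n^2\cdot3nb$, rule (5) applies each time with $A=e^m$. Then overwrite the other $m-q$ slots with blanks. From every state under consideration, this reaches $\nu_{v'}$ with mass $m^{-Cm}$.

*Symmetry.* We have a passage from $\nu_{\mathbf1}$ that multiplies the scale of coordinate $j$ by $e^{-z_j}$. Both the chain and $\nu_{\mathbf1}$ are invariant under coordinate permutations. So there is a passage of equal mass for every cyclic shift of $z$, and by rescaling it can start at any scale.

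Concatenate the $n$ shifts. Every scale is then multiplied by the same factor $e^{-\Delta'}$, where $\Delta'=\sum_jz_j$. The mass is as claimed, and the number of steps is at most $n(2m+W(\Delta/\ell^2+1))$.

Within each passage, $|y_j|$ is at least $m^{-4q}$ times the final scale of that passage. A bounded box never extends beyond the live points, which gives the upper bound on $|y_j|$. ∎

### From the free chain to SRACOS

Move the origin to $x^*$. Suppose $B^+\subseteq D_\alpha\subseteq Q$, where $Q$ is a box with side lengths $\sigma_j$. Since $x^*\in Q$, we have $Q\subseteq[\sigma]$. Put

$$\xi=\frac{\rho}{m^6L},\qquad\sigma_0=\xi^3m^{-4q(2\kappa+n+1)}.$$

In Lemmas 4 and 5, assume $\max_j\sigma_j\le\sigma_0^2$.

Call $y$ *near* if $\sigma_j/\xi\le|y_j|\le\xi^2$ for all $j$, and *far* if $|y_j|\ge\xi$ for all $j$. Points of either kind lie outside $D_\alpha$. When sampled, they enter $B^-$ and leave $B^+$ unchanged.

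A set $B^-$ of near and far points *represents* the free state obtained by turning its far points into blanks. A scale $v$ is *admissible* if $m^{4q}\sigma_j/\xi\le v_j\le\xi^2$ for all $j$. The points of a seed at an admissible scale are near.

**LEMMA 4.** *Suppose $B^-$ represents a free state with a live point. The law of the box returned by Algorithm 1 dominates $1-5m^3\xi$ times the law of the free box, restricted to tame runs with bounded output. Consequently, the law of the next represented state dominates $1-5m^3\xi$ times the free transition law, restricted to surviving steps whose new item is blank or near.*

*Proof.* Fix the chosen positive $c$, so that $|c_j|\le\sigma_j$. The cuts made by near points form an i.i.d. sequence. This sequence is independent of the far cuts and of how the two kinds interleave.

For a near $y$ we have $|c_j|\le\xi|y_j|<m^{-3}|y_j|$. So every tame position of a free cut lies between $c_j$ and $y_j$. The ratio of its actual density to its free density is $|y_j|/|y_j-c_j|\ge1-\xi$. Over a tame run, the ratio is at least $1-m^2\xi$.

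The expected number of far cuts before the $m^2$-th near cut is at most $m^3$. Each has its position in $[-\xi^2,\xi^2]$ with probability at most $4\xi$. So with probability at least $1-4m^3\xi$, none does.

In that case the far cuts exclude no near point, and the actual run cannot stop before the free run. When the free run stops, its bounded box lies in $[-\xi^2,\xi^2]^n\subseteq X$. This box excludes all far points and is unaffected by the far cuts. The actual run therefore stops with the same box.

For the second claim, a uniform point of $X$ is far with probability at least $1-2n\xi$, and both processes overwrite a uniform slot. ∎

The next lemma lets chosen coordinates start again from a large scale.

**LEMMA 5.** *Let $S\subseteq\{1,\dots,n\}$. Put $v_j'=m^{-4q}v_j$ for $j\in S$ and $v'_j=\xi^2$ otherwise, and suppose $v$ and $v'$ are admissible. From any state representing a seed at scale $v$, the represented state of SRACOS reaches $\nu_{v'}$ in $m$ steps with mass $\xi^Cm^{-Cm}$. If $S=\emptyset$, this holds from any $B^-$.*

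*Proof.* We place uniform points of $P_1(v'),\dots,P_q(v')$ in distinct slots, each with mass at least $m^{-C}\xi^{2n}$. We then overwrite the other slots with far uniform samples, which has probability at least $m^{-Cm}$. For $S=\emptyset$, sampling from $X$ places the $q$ points.

For $S\ne\emptyset$, use the learner and overwrite only far points, so that the old seed stays in the store. To place the $i$-th point, prescribe the following initial cuts, all with $U\ge1/2$.

First, in each coordinate of $S$, cut once with each of the old points in $P_1(v)$ and $P_2(v)$. A cut by $y$ with $U\ge1/2$ lies at distance at least $|y_j|/4$ from the origin. So the old point in $P_3(v)$ is still in the box, and the learner has not stopped.

Next, in one fixed coordinate of $S$, cut with the nearest negative on each side. By then all negatives are excluded and the learner has stopped.

These prescriptions have probability at least $(2nm)^{-2n-2}$. The box is uncut outside $S$. For $j\in S$, its $j$-th interval lies in $[-v_j,v_j]$ and contains both points $\pm m^{-4(i-1)}v'_j/4$. The box thus contains $P_i(v')$, which occupies at least a fraction $m^{-C}\xi^{2n}$ of it. ∎

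**LEMMA 6.** *Suppose $B^+\subseteq D_\alpha\subseteq Q$, where $Q$ is $\kappa$-regular and $|Q|\ge e^{-L}$. Let $A\subseteq Q\cap X$ be measurable. Whatever $B^-$ is, SRACOS samples a point of $A$ within $m^2L$ steps with probability at least $|A|/(|Q|\Psi)$, where $\Psi$ has the form given in Theorem 1.*

*Proof.* If $\max_j\sigma_j>\sigma_0^2$, then $|Q|\ge\sigma_0^{2\kappa n}\ge(mL/\rho)^{-C}$. The next sample lies in $A$ with probability at least $(1-\lambda)|A|$, which suffices.

Otherwise put $\Delta_j=\ln(\sigma_0/\sigma_j)$. Since $\sigma_j\ge|Q|$, we have $0<\Delta_j\le L$. By regularity,

$$\max_j\Delta_j\le\kappa\ln(1/\max_j\sigma_j)\le2\kappa\min_j\Delta_j .$$

List the numbers $\Delta_j$, together with the multiples of $\min_j\Delta_j$ in $[0,\max_j\Delta_j]$, as $H_0>\dots>H_p=0$. Then $p\le2\kappa+n$, and consecutive entries differ by at most $\min_j\Delta_j$.

In round $i=1,\dots,p$, first apply Lemma 5 with $S=\{j:\Delta_j>H_{i-1}\}$. Then apply Lemma 3, through Lemma 4, with $\Delta=H_{i-1}-H_i$. The first round has $S=\emptyset$, so it can start from any $B^-$.

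We check that all scales are admissible. Coordinate $j$ is restarted for the last time in the round with $H_{i-1}=\Delta_j$. From then on its requested descents sum to $\Delta_j$. In each earlier round it is restarted and descends by at most $\Delta_j$. Therefore, at all times,

$$\xi^2\ge v_j\ge\xi^2m^{-4qp}e^{-\Delta_j}\ge m^{4q}\sigma_j/\xi .$$

So all live points on the paths given by Lemma 3 are near, as Lemma 4 requires. The final scale also satisfies

$$v_j\le\xi^2e^{-\Delta_j+pC_1m\ell}\le m^{Cm}\sigma_j/\xi.\tag{6}$$

The rounds take at most $C(m+\ell^2L)<m^2L$ steps. Lemma 4 therefore costs a total factor of at least $(1-5m^3\xi)^{m^2L}\ge1/2$. The final seed is reached with mass at least

$$\xi^Cm^{-Cm}(1+L)^{-C}e^{-CL\ell^6/m}.$$

From this seed, apply Lemma 1(a,b) and Lemma 4. With probability at least $1/4$, the next box lies in $[v]$ and contains $[m^{-4q-3}v]\supseteq Q$. So the next sample lies in $A$ with probability at least $\lambda|A|/(4\prod_j2v_j)$. Combining this with (6) proves the lemma. ∎

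### Proof of Theorem 1

After initialization, divide time into blocks of $m^2L$ steps. At the start of a block, let $i$ be the largest index with $B^+\subseteq D_{\alpha_i}$. Call the block a success if $i=J$ or if it samples a point of $D_{\alpha_{i+1}}$. Since $|Q_i|\ge|D_\epsilon|\ge e^{-L}$, Lemma 6 shows that each block succeeds with conditional probability at least $1/(\Gamma\Psi)$.

The set $B^+$ holds the $k$ best solutions so far. So $i$ never decreases, and $k$ successes at an index $i<J$ raise it. Hence $kJ$ successes produce a point of $D_\epsilon$.

By the Chernoff bound, $\lceil\Gamma\Psi(2kJ+8\ln\frac1\delta)\rceil$ blocks contain that many successes with probability at least $1-\delta$. Enlarging $C$ absorbs the block length and the $r$ initial queries. ∎

### Proof of Theorem 2

(a) Constants here may depend on $m$. Let $G_t$ be the smallest gap between the first coordinates of the $r$ stored solutions after query $t$. Let $I_t$ be the interval from which the first coordinate of the next sample is drawn. Then $|I_t|\ge U_{\min}G_t$, where $U_{\min}$ is the smallest $U$ used by the learner.

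The time needed to draw every negative has mean at most $m^2$ and is independent of the values of $U$. Hence $\mathbb E\,U_{\min}^{-1/2}\le2m^2$. A uniform point $z$ of an interval $I$ satisfies $\mathbb E|z-a|^{-1/2}\le3|I|^{-1/2}$ for every $a$. With $M=1+6rm^2$, it follows that

$$\mathbb E[G_{t+1}^{-1/2}\mid\text{past}]\le MG_t^{-1/2}.$$

By Jensen's inequality, $\mathbb E[G_{t+1}^{-c}\mid\text{past}]\le M^{2c}G_t^{-c}$ for $0<c\le1/2$. These bounds remain true conditionally on all the coin flips in line 4 and slot choices in line 6 of Algorithm 2.

With probability $p=(1-\lambda)^mm!/m^m$, the next $m$ steps all sample from $X$ and overwrite distinct slots. The store then consists of the former positive and $m$ fresh uniform points. Given this event, $\mathbb E\,G_{t+m}^{-c}\le3r^2$. Thus

$$\mathbb E\,G_{t+m}^{-c}\le(1-p)M^{2cm}\,\mathbb E\,G_t^{-c}+3r^2 .$$

Choose $c$ so small that $(1-p)M^{2cm}<1$. The initial store also has $\mathbb E\,G_r^{-c}\le3r^2$, so $\sup_t\mathbb E\,G_t^{-c}<\infty$, uniformly in $f$.

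Each query therefore lands in the slab with probability at most $\mathbb E\min\{1,s/|I_t|\}\le s^c\,\mathbb E|I_t|^{-c}=O(s^c)$. A union bound finishes the proof.

(b) Let $o$ be the center of $X$, and let $I=\{x:\|x-o\|_\infty\le s\}$. Define $f_0(x)=\|x-o\|_\infty$ outside $I$, and $f_0(x)=(3s+x_1-o_1)/4\in[s/2,s]$ on $I$.

Split $I$ into $4r$ equal slabs. Let $f$ equal $0$ on one slab and $f_0$ elsewhere, and take $\epsilon=s/4$. The levels $\frac12,\frac14,\dots,s,\epsilon$ give the stated chain.

With the same random choices, the runs on $f$ and $f_0$ agree until the slab is sampled. In the run on $f_0$, the first $r$ samples that land in $I$ meet at most $r$ slabs. So we can fix a slab that they all miss with probability at least $3/4$.

On that event, once the last of these samples arrives, WR stores exactly these $r$ points. Every positive then has a smaller first coordinate than every negative. The learner never cuts coordinate $1$ from below, so its interval in that coordinate has length at least $1/4$.

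Samples outside $I$ leave the store unchanged. While it is unchanged, each sample lands in $I$ with probability at most $8s$. So with overall probability at least $(3/4)^2>1/2$, the slab is still unfound after $\lfloor1/(32s)\rfloor$ further queries. ∎

### Proof of Corollary 1

For $t$ below a constant $t_0$, the set $\{f-f(x^*)\le t\}$ lies in a box with sides $2(t/c_1)^{1/\beta_j}$. This box is $\kappa$-regular for $\kappa=2\max_j\beta_j/\min_j\beta_j$. The set $\{f-f(x^*)\le t/2\}$ contains a box with sides $2(t/(2c_2))^{1/\beta'_j}$. The ratio of the two volumes is $O(t^{-d})$.

Take $Q_0=X$, followed by the levels $f(x^*)+2^i\epsilon$ with $2^i\epsilon\le t_0$, in decreasing order. This is a chain with $\Gamma=O(\epsilon^{-d})$ and $J,L=O(\ln\frac1\epsilon)$. Theorem 1 gives both upper bounds.

The lower bound is the standard hidden-well argument. Let $o$ be the center of $X$, let $A=2^{\max_j\beta_j}$, and define $s_j$ by $Ac_1s_j^{\beta_j}=2\epsilon$. For $z$ with $|z_j-o_j|\le s_j/2$ for all $j$, put

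$$\phi(x)=\max\{2\epsilon,\;Ac_1\max_j|x_j-o_j|^{\beta_j}\},\qquad u_z(x)=c_2\max_j|x_j-z_j|^{\beta_j'} .$$

Let $f_z=u_z$ on the well $\{u_z<2\epsilon\}$, and $f_z=\phi$ elsewhere.

Inside the well, (3) holds with $x^*=z$ because $c_2\ge c_1$ and $\beta'_j\le\beta_j$. Outside it, the lower inequality follows from $|x_j-z_j|\le2\max\{s_j,|x_j-o_j|\}$. The upper inequality follows from $u_z\ge2\epsilon$ and $c_2\ge A^2c_1$, since $|x_j-o_j|\le2|x_j-z_j|$ whenever $|x_j-o_j|>s_j$.

There are $\Omega(\epsilon^{-d})$ choices of $z$ with disjoint wells, and each well contains the set $D_\epsilon$ of its function. An algorithm sees only values of $\phi$ until it queries the correct well. For a uniformly chosen well, it therefore needs $\Omega(\epsilon^{-d})$ queries to succeed with probability $1/2$. ∎
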